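# Trading Rounds for Disclosure in Cooperative Triangulation of MSBNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The agents of a multiply sectioned Bayesian network (MSBN) must triangulate their joint dependency structure so that every d-sepset admits a linkage tree. Xiang's algorithm protects the subnets by exchanging only fill-ins among shared nodes, but it may traverse the hypertree repeatedly. We ask how many of these traversals any method can save.

For $\tau\ge 3r+5$ and $w\ge 8\tau$, we construct MSBNs with d-sepsets of at most $w$ nodes that can be triangulated with width at most $\tau$. Any method that sends $r$ messages over one particular hyperlink, and achieves width at most $w/8$ on half of these inputs, reveals at least $\lfloor w/2\tau\rfloor^{\tau/r-7}/(8r)$ bits about the private structures. Messages may be arbitrary and randomized. We also give a protocol for the model in which only one hyperlink is charged and $\tau$ is given. In that model, for $w\ge16\tau^2$ and $2\le r\le\tau/16$, the optimal communication is $w^{\Theta(\tau/r)}$ bits.

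## 1 Introduction

An MSBN [15] distributes a Bayesian network among agents arranged in a hypertree. Before inference, the agents compile it into a linked junction forest. One step of the compilation is triangulation. Its result must allow each agent, for each of its d-sepsets, to eliminate the nodes outside that d-sepset first and without fill-ins. Since the agents may come from different vendors, their graphs should not be collected in one place.

Xiang [13] solved this problem by passing fill-ins along the hypertree. One traversal, called CoTriangulate, can fail, because a fill-in made for one d-sepset may spoil the elimination order for another. The algorithm SafeCoTriangulate therefore restarts until all orders are valid. It was shown to halt, and one traversal sufficed in three experiments. Its worst case was left undetermined. Later work has examined privacy in other tasks, such as building the hypertree itself [14]. We know of no published lower bound for cooperative triangulation that applies to arbitrary methods.

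This leaves room for a method that sends more informative messages and finishes in a few traversals. We show that such a method must, in the worst case, either produce very large cliques or disclose a great deal. Let $w$ bound the size of a d-sepset, and suppose that width $\tau$ is attainable. For $w\ge16\tau^2$ and $r\le\tau/16$, a method limited to $r$ messages on a hyperlink must disclose $w^{\Omega(\tau/r)}$ bits, even if width $w/8$ is accepted. Hence disclosure polynomial in $w$ requires $\Omega(\tau)$ messages. Conversely, for $2\le r\le\tau\le w$, we show that $w^{O(\tau/r)}$ bits suffice on a given hyperlink when the agents on each side of it may pool their knowledge.

The lower bound is a reduction from pointer chasing [11, 10], which has served to bound the time of other distributed tasks [9]. Its information-theoretic step follows known arguments [10, 6, 16]; see [5] for a related information bound and [8] for sharper communication bounds. The new part is a construction in which elimination constraints evaluate arbitrary private functions while the optimal width stays small. The upper bound rests on a new lemma: after suitable preparation, a single hypothetical fill-in suffices to advance any unfinished private component.

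Sections 2 and 3 give the background. Section 4 defines the problem and the communication model. Section 5 presents the basic gadget, and Section 6 assembles the hard MSBNs. We prove the lower bound in Section 7 and the upper bound in Section 8. Section 9 compares the two and applies the lower bound to SafeCoTriangulate.

## 2 Overview of MSBNs

Each agent of an MSBN holds a connected DAG, and the union of these DAGs is a DAG. A node shared by two subnets must have all of its parents from those two subnets within one of them. Triangulation starts from the moral graph of the union, so we need only the following abstraction, taken from [13].

**Definition 1** *An* organization *is a tree whose vertices are agents and whose edges are called* hyperlinks. *Agent $i$ has a set $N_i$ of nodes, and the agents containing any given node form a subtree. The* d-sepset *of a hyperlink $\{i,j\}$ is $N_i\cap N_j$. An* input *is a graph $G$ over $V=\bigcup_iN_i$ in which each link lies within some $N_i$. Agent $i$ holds the subgraph $G[N_i]$ induced by $N_i$.*

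Deleting a hyperlink with d-sepset $S$ splits the agents into two *sides*, $A$ and $B$. Their node sets $V_A$ and $V_B$ intersect in $S$. No link joins $V_A\setminus S$ to $V_B\setminus S$.

## 3 Graph-theoretical terminologies

For a set $C$ of nodes, $adj(C)$ is the set of nodes outside $C$ with a neighbor in $C$. We write $G-X$ for deletion of the nodes $X$, and $G+F$ for addition of the links $F$.

A node whose neighbors are pairwise adjacent is *simplicial*, and deleting it is *elimination without fill-ins*. A graph is *eliminable in the order* $(X,Y)$ if all nodes of $X$, and then all nodes of $Y$, can be deleted in this way.

The *width* of a chordal graph is its largest clique size minus one. A *minimal triangulation* is an inclusion-minimal chordal supergraph on the same nodes. We use three standard facts:

- A chordal graph is complete or has two nonadjacent simplicial nodes [2].
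- Gluing two chordal graphs along a complete set gives a chordal graph [2].
- A chordal graph of width $\tau$ has no complete minor on $\tau+2$ nodes.

**Definition 2** *A set $T$ is* convex *in a graph if any two nodes of $T$ that are joined by a path with no interior node in $T$ are adjacent.*

This is monophonic convexity [4, 3]. Equivalently, $T$ contains every chordless path between two of its nodes. Thus intersections of convex sets are convex. If $T$ is convex in $G$, then $T\cap U$ is convex in $G[U]$, and $adj(C)$ is complete for each component $C$ of $G-T$. Since shortest paths are chordless, we also have:

**(P)** *If two nodes of a convex set $T$ are connected in $G-X$, then they are connected in $G[T\setminus X]$.*

The *closure* of a graph under a family of sets is obtained as follows. While some set of the family has two nonadjacent nodes joined by a path with interior outside the set, link those two nodes. Each link so added belongs to every supergraph in which all the sets are convex. The closure is therefore the least such supergraph.

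## 4 The problem of triangulation with few messages

Requirements 1 and 2 of [13] amount to the following.

**Definition 3** *A* solution *for an input $G$ is a chordal supergraph $H$ of $G$ over $V$ such that each link lies within some $N_i$, and $H[N_i]$ is eliminable in the order $(N_i\setminus S,S)$ for every agent $i$ and every d-sepset $S$ incident to $i$.*

The next two lemmas restate the definition in terms of convexity. They adapt known facts about convex sets in chordal graphs [4] and about clique separators [12, 7].

**Lemma 4** *Let $H$ be a chordal supergraph of $G$ over $V$ in which each link lies within some $N_i$. Then $H$ is a solution iff every d-sepset is convex in $H$.*

Proof:

[Necessity] We claim that, for each side of a hyperlink with d-sepset $S$, the nodes of that side outside $S$ can be eliminated from $H$ without fill-ins. Use induction on the number of agents in the side. Let $i$ be its agent incident to the hyperlink. Applying the claim to the far sides of the other hyperlinks at $i$ removes all nodes of the side outside $N_i$. The nodes of $N_i\setminus S$ then have neighbors only in $N_i$, and Definition 3 lets us eliminate them.

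Hence all of $V\setminus S$ can be eliminated first. Take a path with ends in $S$ and interior outside $S$. When an interior node is eliminated, its two neighbors on the path are adjacent, so the path can be shortened. Finally it is a single link.

[Sufficiency] Let $S$ be incident to $i$, and let $C$ be a component of $H[N_i]-S$. Its adjacency in $H[N_i]$ is complete. The chordal graph induced by $C\cup adj(C)$ therefore has a simplicial node in $C$, and this node is simplicial in $H[N_i]$. Deleting it preserves chordality and the convexity of $S$. Repeat until only the chordal graph $H[S]$ remains. □

Let $G^*$ denote the closure of $G$ under all d-sepsets.

**Lemma 5** *The following hold:*

*(1) Every solution contains $G^*$.*

*(2) Every minimal triangulation of $G^*$ is a solution.*

*(3) If some solution has width at most $\tau$, then $|adj(C)|\le\tau$ in $G^*$ for every d-sepset $S$ and every component $C$ of $G^*-S$.*

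Proof:

(1) This follows from Lemma 4.

(2) Let $H$ be a minimal triangulation and $S$ a d-sepset. Take the union of $H[S]$ and the graphs $H[C\cup adj(C)]$, where $C$ ranges over the components of $G^*-S$ and adjacency is taken in $G^*$. These graphs are glued along complete sets, so the union is chordal. It contains $G^*$, and hence equals $H$. Thus $H-S$ has the same components as $G^*-S$, with the same adjacencies.

It follows that $S$ is convex in $H$, and that $H$ has no link between nodes outside $S$ on opposite sides of the hyperlink. Any two nodes without a common agent are in this position for some hyperlink. So each link of $H$ lies within some $N_i$, and Lemma 4 applies.

(3) Contracting $C$ gives a complete minor on $|adj(C)|+1$ nodes. □

We now fix one hyperlink and count only the communication that crosses it.

**Definition 6** *In an $r$-message* protocol, *sides $A$ and $B$ know the organization and hold $G[V_A]$ and $G[V_B]$, respectively. They alternately send $r$ self-delimiting bit strings in total. The first sender does not depend on the input. Local computation is unrestricted, and private and shared random bits are allowed. The protocol* achieves width $M$ *on a run if the sides output $H[V_A]$ and $H[V_B]$ for a solution $H$ of width at most $M$.*

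*The* transcript *$\Pi$ consists of the messages and the shared random bits. For a random input $G$, the* disclosure *is the mutual information $I(G;\Pi)$.*

A distributed method that uses the hyperlink $r$ times gives such a protocol, since each side can simulate its own agents. Disclosure is at most the worst-case number of bits sent. In our examples $G[S]$ is the same for all inputs. All disclosure then concerns structure beyond the d-sepset, which is what Requirement 3 of [13] seeks to protect.

## 5 Forcing a fill-in with a single gate

Let $S$ be a linearly ordered set with greatest node $\top$. Write $S_{<p}$ for the set of nodes of $S$ below $p$. We think of adjacency to $\top$ as a signal. The following gadget passes the signal to an output node once all of its input nodes carry it.

A *gate* is a node $g\notin S$ together with a *chain* $p_0<p_1<\dots<p_s=\top$, an *output* $y<\top$, and a *marker* $c<y$, all in $S$. Its *reading sets* and its *writing set* are
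$$R(g,j)=S_{<p_{j-1}}\cup\{g,p_j\}\quad(1\le j\le s),\qquad W(g)=S_{<c}\cup\{g,y\}.$$
Each of these sets has at most $|S|$ nodes.

**Lemma 7** *Let $S$, $W(g)$ and all $R(g,j)$ be convex in a graph. Suppose that $g$ is adjacent to $p_0$, that $p_0,\dots,p_{s-1}$ are adjacent to $\top$, and that $c$ is adjacent to both $y$ and $\top$. Then $y$ is adjacent to $\top$.*

Proof:

Suppose $g$ is adjacent to $p_{j-1}$. Consider the path $g,p_{j-1},\top,p_j$ if $j<s$, and the path $g,p_{s-1},\top$ if $j=s$. Its interior avoids $R(g,j)$, so $g$ is adjacent to $p_j$. By induction, $g$ is adjacent to $\top$.

The path $g,\top,c,y$ has interior outside $W(g)$, so $g$ is adjacent to $y$. The path $y,g,\top$ has interior outside $S$, so $y$ is adjacent to $\top$. □

These sets force other fill-ins as well. We must show that many gates can coexist without those fill-ins triggering further gates or creating large cliques.

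## 6 Cooperation with a double hyperstar organization

Fix positive integers $r,\ell,q,Q$, and put $k=r+1$ and $m=q^\ell$.

**Shared nodes.** The d-sepset $S$ is ordered as
$$\bot<c_1<s_1<U_1<c_2<s_2<U_2<\dots<c_k<s_k<U_k<\top .$$
The sets $U_t$ consist of *value nodes*. For $t<k$, the set $U_t=\{v(t,j,a):1\le j\le\ell,\ 1\le a\le q\}$ is ordered lexicographically. The set $U_k$ has $Q$ nodes in any order. Thus
$$|S|=r\ell q+2r+4+Q.$$

**Pointers.** Let $P_0=\{x_0\}$, let $P_t=\{1,\dots,q\}^\ell$ for $0<t<k$, and let $P_k=U_k$. For $0<t<k$, a pointer $(a_1,\dots,a_\ell)\in P_t$ is *spelled* by the nodes $v(t,j,a_j)$, $1\le j\le \ell$. A pointer in $P_k$ is spelled by itself.

An input will encode functions $f_t:P_{t-1}\to P_t$ for $1\le t\le k$. Side $B$ *owns* the odd indices $t$, and side $A$ owns the even ones. Define $x_t=f_t(x_{t-1})$. The value nodes that spell $x_1,\dots,x_k$ are *true*, and the others are *false*.

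**Gates.** There is one gate $g(t,x,y)$ for each $t$, each $x\in P_{t-1}$ and each $y\in U_t$. It belongs to the owner of $t$, and has output $y$ and marker $c_t$. For $t=1$, its chain is the single node $\top$. For $t>1$, its chain is $s_{t-1}$, followed by the nodes that spell $x$, followed by $\top$. The gate is *enabled* if $y$ is among the nodes that spell $f_t(x)$.

**Organization.** Each side has a central agent, whose nodes are $S$ and the gates of that side. The two centers are adjacent, with d-sepset $S$. For each reading or writing set $T$ of a gate, attach a leaf agent to the center that holds the gate. The leaf has the nodes of $T$ and one new node, so its d-sepset is $T$. Attach one more such leaf to the center of $A$, with $T=S_{<\top}$. The organization does not depend on the functions $f_t$, and every agent contains $\bot$.

**Input.** The graph $G$ has the following links:

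- $\bot$ is linked to every other node;
- $\top$ is linked to every $c_t$ and every $s_t$;
- $c_t$ is linked to every node of $U_t$;
- each enabled gate is linked to the first node of its chain.

The graph of each side determines, and is determined by, the functions that the side owns. The graph $G[S]$ is fixed.

These inputs do arise from MSBNs. The graph $G-\bot$ is a forest. Direct its links away from $\top$, and direct the remaining links away from $\bot$. Every node other than $\bot$ then has $\bot$ and at most one other node as parents. Since $\bot$ belongs to every subnet, each subnet is connected and the condition on parents in Section 2 holds. The moral graph is $G$ itself, which is already chordal and has width 2.

**Proposition 8** *Let $H$ be any solution, and let $\Lambda$ be the set of neighbors of $\top$ in $U_k$. Then $x_k\in\Lambda$, and the width of $H$ is at least $|\Lambda|$.*

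Proof:

All d-sepsets are convex in $H$ by Lemma 4. We show by induction on $t$ that each true node $y\in U_t$ is adjacent to $\top$. The gate $g(t,x_{t-1},y)$ is enabled. For $t>1$, the nodes of its chain before $\top$ are $s_{t-1}$ and the true nodes of $U_{t-1}$, all adjacent to $\top$. For $t=1$ there are no such nodes. Lemma 7 applies in both cases. In particular, $x_k\in\Lambda$.

Since $S_{<\top}$ is convex, $\Lambda\cup\{\top\}$ is complete. □

**Proposition 9** *Every one of these inputs has a solution of width at most $r(\ell+2)+5$.*

Proof:

Let $K$ consist of $\bot$, $\top$, all $c_t$ and $s_t$, and the true nodes. Then $|K|=r(\ell+2)+5$. Give each node $z\notin K$ a *height* $h(z)\in K$:

- a false node of $U_t$ has height $c_t$;
- an enabled gate has as height the last node of the longest prefix of its chain that lies in $K$;
- every other node has height $\bot$.

Form $H$ by making $K$ complete and linking each $z\notin K$ to all nodes of $K$ up to and including $h(z)$. Then $H$ contains $G$, and each link lies within an agent. The nodes outside $K$ are simplicial and pairwise nonadjacent. So $H$ is chordal and has width at most $|K|$.

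By Lemma 4, it remains to check that each d-sepset $T$ is convex. Call a node of $T\setminus K$ *exposed* if it has a neighbor outside $T$. A violation of convexity involves either two exposed nodes, or an exposed node and a nonadjacent node of $K\cap T$. It therefore suffices to show that at most one node is exposed, and that such a node is adjacent to all of $K\cap T$. Note that all neighbors of a false node lie in $S$ and below it.

[$T=S$ or $T=S_{<\top}$] No node is exposed.

[$T=R(g,j)$ with $g=g(t,x,y)$] No node of $S_{<p_{j-1}}$ is exposed. If $p_j$ is false, its height is $c_{t-1}<s_{t-1}\le p_{j-1}$, so it is not exposed. If $g$ is exposed, then $h(g)\ge p_{j-1}$. In that case $g$ is adjacent to all of $K\cap S_{<p_{j-1}}$, and also to $p_j$ if $p_j\in K$.

[$T=W(g)$ with $g=g(t,x,y)$] No node of $S_{<c_t}$ is exposed. If $h(g)=\top$, then $g$ is enabled and $x=x_{t-1}$. Hence $y$ is true, and the only possible exposed node is $g$, which is adjacent to all of $K$. Otherwise $h(g)<c_t$ and $g$ is not exposed. Then only $y$ can be exposed. In that case $y$ is false and is adjacent to all of $K\cap T=K\cap S_{<c_t}$. □

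## 7 The lower bound

By Proposition 8, a solution of small width gives both sides a short list containing $x_k$. We show that $r$ messages with small disclosure cannot produce such a list. The argument is a form of the round-by-round analysis of pointer chasing [10, 6, 16]. The facts it uses are collected in the Appendix.

**Lemma 10** *Choose all values of all the functions $f_t$ independently and uniformly. An $r$-message protocol with disclosure $\lambda$ achieves width $M$ with probability at most*
$$\frac MQ+\sqrt{\frac{r\lambda}{2m}}.$$

Proof:

Add an empty message at the beginning or at the end. We then have messages $\mu_1,\dots,\mu_k$, where $\mu_t$ is sent by the side that does not own $t$. Let $Z_t$ consist of the shared random bits and the sequence
$$\mu_1,\ x_1,\ \mu_2,\ x_2,\ \dots,\ x_{t-1},\ \mu_t.$$
By the *data* of a side we mean its functions and its private random bits. Each term of the sequence is determined by the shared bits, the earlier terms, and the data of one side. Hence the data of the two sides are independent given $Z_t$.

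Let $\delta_t$ be the expected total variation distance between the distribution of $x_t$ given $Z_t$ and the uniform distribution on $P_t$. Since $Z_1$ is independent of $f_1$, we have $\delta_1=0$.

Let $1\le t<k$. For $x\in P_t$, let $\Delta(x,Z_t)\in[0,1]$ be the distance from uniform of $f_{t+1}(x)$ given $Z_t$. Both $x_t$ and $\mu_{t+1}$ are determined by $Z_t$ and the data of the owner of $t$. So the pair $(x_t,\mu_{t+1})$ is independent of $f_{t+1}$ given $Z_t$. It follows that
$$\delta_{t+1}=\mathbb E\sum_{x\in P_t}\Pr[x_t=x\mid Z_t]\,\Delta(x,Z_t)\le\delta_t+\frac1m\sum_{x\in P_t}\mathbb E\,\Delta(x,Z_t).$$
By the inequalities of Pinsker and Jensen, and the independence of the values of $f_{t+1}$, the last term is at most
$$\sqrt{\frac1{2m}\sum_{x\in P_t}I(f_{t+1}(x);Z_t)}\le\sqrt{\frac{I(f_{t+1};Z_t)}{2m}}.$$

Now $Z_t$ is a function of $\Pi$ and $f_1,\dots,f_t$, and these $t$ functions are independent of $f_{t+1}$. Therefore
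$$I(f_{t+1};Z_t)\le I(f_{t+1};\Pi\mid f_1,\dots,f_t).$$
By the chain rule, the right sides sum to at most $I(G;\Pi)=\lambda$. Applying the Cauchy–Schwarz inequality to the $r$ increments gives $\delta_k\le\sqrt{r\lambda/(2m)}$.

Let $\Lambda$ be the set of neighbors of $\top$ in $U_k$ in the output of the side that does not own $k$. Since $Z_k$ includes $\Pi$, the set $\Lambda$ is determined by $Z_k$ and the data of that side. The pointer $x_k$ is determined by $Z_k$ and the data of the other side. So $\Lambda$ and $x_k$ are independent given $Z_k$, and
$$\Pr[x_k\in\Lambda\text{ and }|\Lambda|\le M]\le M/Q+\delta_k.$$
By Proposition 8, this event occurs whenever width $M$ is achieved. □

**Theorem 11** *Let $r\ge1$, $\tau\ge3r+5$ and $w\ge8\tau$ be integers. There are an organization with d-sepsets of at most $w$ nodes, a hyperlink of it, and a distribution on inputs, such that:*

*(1) Every input has a solution of width at most $\tau$.*

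*(2) Every $r$-message protocol on that hyperlink that achieves width $w/8$ with probability at least $1/2$ has disclosure at least*
$$\frac1{8r}\left\lfloor\frac w{2\tau}\right\rfloor^{\lfloor(\tau-5)/r\rfloor-2}.$$

Proof:

Use the construction of Section 6 with $\ell=\lfloor(\tau-5)/r\rfloor-2\ge1$ and $q=\lfloor w/(2\tau)\rfloor$. Choose $Q$ so that $|S|=w$. Since $r\ell q+2r+4\le\tau q\le w/2$, we have $Q\ge w/2$.

(1) This is Proposition 9.

(2) Lemma 10 gives $1/2\le1/4+\sqrt{r\lambda/(2m)}$, so $\lambda\ge m/(8r)$. □

The whole input has entropy at most $m(r\ell+1)\log_2w\le m\tau\log_2w$. The protocol thus discloses at least a fraction $1/(8r\tau\log_2w)$ of all the information in the private graphs. The construction has at most $m\tau w$ agents, which is polynomial in $w$ when $\tau/r$ is bounded.

The threshold $w/8$ is within a constant factor of what these agents can do in silence. Completing $S$ and linking every gate to all of $S$ gives a solution of width $w$.

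## 8 Saving messages by lookahead

We now show that the exponent in Theorem 11 has the right order. Take any organization and any hyperlink, with d-sepset $S$. Let $\mathcal A$ and $\mathcal B$ be the families of d-sepsets within the two sides, with $S$ included in both. Call the nodes of $V_A\setminus S$ *private*. By Lemma 5, the main task is to compute $G^*$.

Side $A$ keeps a graph $J$ over $V_A$, and side $B$ keeps a graph $L$ over $V_B$. In each phase, $A$ describes how it would react to every small set of new links.

For a set $F$ of pairs of nodes in $S$, let $J_F$ be the closure of $J+F$ under $\mathcal A$. For a private node $u$, let $Y_F(u)\subseteq S$ be the adjacency in $J_F$ of the component of $J_F-S$ containing $u$. Define $Y^*(u)$ in the same way in $G^*$. For $u\in S$, put $Y_F(u)=Y^*(u)=\{u\}$. The set $Y_F(u)$ is complete in $J_F$, and it can only grow when $F$ or $J$ grows.

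A *derived set of $F$* is a set of the form
$$(T\cap S)\cup\{a,a'\},\qquad T\in\mathcal A,\quad u,u'\in T,\quad a\in Y_F(u),\quad a'\in Y_F(u').$$
Equal choices are allowed. In particular, each nonempty $T\cap S$ is a derived set of every $F$. For $x,y\in S$, let $D_F(x,y)$ be the intersection of all derived sets of $F$ that contain $x$ and $y$. The set $S$ is one of these.

**Algorithm 1 (LookaheadClosure)**

Description: The positive integers $\tau$ and $d$ are known to both sides. Initially $J$ is the closure of $G[V_A]$ under $\mathcal A$, and $L=G[V_B]$. The following phase is performed $\lceil\tau/d\rceil$ times.

1. For every set $F$ of at most $2d$ pairs in $S$, side $A$ sends $J_F[S]$ and all the sets $D_F(x,y)$.
2. Side $B$ applies the following rules until $L$ no longer changes. Here $F$ ranges over the sets of at most $2d$ links of the current $L[S]$.
   - (a) Replace $L$ by its closure under $\mathcal B$.
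   - (b) Add the links of $J_F[S]$.
   - (c) Link $x,y\in S$ if $L[S]$ has a path between them with no interior node in $D_F(x,y)$.
3. Side $B$ sends $\Gamma=L[S]$.
4. Side $A$ replaces $J$ by the closure of $J+\Gamma$ under $\mathcal A$.

When we discuss one phase, $J$ denotes the graph of $A$ at step 1, and $L$ and $\Gamma$ denote the graphs at step 3. We first show that the algorithm adds only links that every solution needs.

**Lemma 12** *The following hold:*

*(1) At all times, the graphs kept by the two sides are subgraphs of $G^*$.*

*(2) If $F\subseteq\Gamma$ and $|F|\le2d$, then $J_F[S]\subseteq\Gamma$, and every derived set of $F$ is convex in $\Gamma$.*

Proof:

(1) The closure operations stay within $G^*$. If $J$ and $F$ are contained in $G^*$, then so is $J_F$, and $Y_F(u)\subseteq Y^*(u)$. This covers rule (b). For rule (c), it suffices to show that each derived set $T'=(T\cap S)\cup\{a,a'\}$ of such an $F$ is convex in $G^*[S]$, since then $D_F(x,y)$ is convex too.

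Let $x,y\in T'$ be joined in $G^*[S]$ by a path with nonempty interior outside $T'$. The interior lies in one component $C$ of $G^*-T$, and $adj(C)$ is complete. If $x,y\in T$, they are adjacent.

Otherwise assume $x=a\notin T$, where $a\in Y^*(u)$ and $u\in T$. Then $a\in C$ and $u$ is private. Follow a path from $a$ to $u$ through the component of $u$ in $G^*-S$. Its first node $u_1$ in $T$ lies in $adj(C)$.

If $y\in T$, then $y\in adj(C)$ is adjacent to $u_1$, so $y\in Y^*(u)$. If $y=a'\notin T$, obtain $u_1'\in adj(C)$ in the same way from $u'$. The nodes $u_1$ and $u_1'$ are equal or adjacent, so again $y\in Y^*(u)$. Since $Y^*(u)$ is complete, $x$ and $y$ are adjacent.

(2) This holds because rules (b) and (c) add nothing more, and a derived set containing $x$ and $y$ contains $D_F(x,y)$. □

The next lemma describes how a private component gains a neighbor.

**Lemma 13** *Let $F$ be any set of pairs in $S$. Let $T\in\mathcal A$ and $u,v\in T$, with $u$ private. Let $a\in Y_F(u)\setminus T$ and $b\in Y_F(v)$. Suppose $J_F[S]$ has a path from $a$ to $b$, possibly of length zero, whose nodes other than $b$ are outside $T$. Then $b\in Y_F(u)$. If moreover $b\notin T$, then $u$ and $v$ are in the same component of $J_F-S$.*

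Proof:

Extend the path from $a$ into the component of $u$, until it first meets $T$ at a node $u_1$. If $b\in T$, the convexity of $T$ makes $u_1$ adjacent to $b$.

If $b\notin T$, then $v$ is private. Extend the path also from $b$ into the component of $v$, until it first meets $T$ at a node $v_1$. By convexity, $u_1$ and $v_1$ are equal or adjacent. The two components therefore coincide, and $b\in Y_F(u)$. □

Call a set $X\subseteq S$ *settled* if any two nodes of $V_B\setminus X$ that are connected in $G^*-X$ are connected in $L-X$. If the two nodes lie in $S$, they are then connected in $\Gamma-X$, by (P) and the convexity of $S$ in $L$.

The following is the key step. It says that one link of $\Gamma$ advances an unfinished component, however long the cascade behind that advance may be. The assertion about the other nodes $x$ is needed for the induction.

**Lemma 14** *Let $F\subseteq\Gamma$ with $|F|<2d$. Let $K\subseteq S$ be complete in $J_F$, with every proper subset of $K$ settled. Let $u$ be private, and suppose that $Y=Y_F(u)$ satisfies $Y\subseteq K$ and $Y\ne Y^*(u)$. Then $\Gamma$ has a link $ab$, with $a\in Y$ and $b\notin K$, such that*
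$$b\in Y_{F+xb}(u)\quad\text{for every }x\in\{a\}\cup(K\setminus Y).$$

Proof:

We use induction on $|Y|$, with $F$ and $K$ fixed. Let $C$ be the component of $u$ in $J_F-S$.

The closure of $J_F\cup G[V_B]$ under all d-sepsets is $G^*$. Since $Y\ne Y^*(u)$, the closure process adds a link from $C$ to a node $v\notin C\cup Y$. Consider the first such link. All nodes of $C$ have the same sets $Y_{F'}$ for $F'\supseteq F$, so we may assume that its end in $C$ is $u$.

The link is added because of a d-sepset $T$ containing $u$ and $v$, and a path with interior outside $T$. Since $u$ is private, $T\in\mathcal A$. The path leaves $C$ at a node $a\in Y\setminus T$. Put $X=T\cap Y$. Then $a$ and $v$ are connected in $G^*-X$. Also $X$ is a proper subset of $K$, and so is settled.

Every $z\in T\cap K$ is adjacent to $a$ in $J_F$, and hence lies in $Y$ by Lemma 13. Thus
$$T\cap K=X.$$
Put $Z=\{a\}\cup(K\setminus Y)$. Each node of $Z$ is outside $T$, and is equal to $a$ or adjacent to it in $J_F$.

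We next find a node $b_0\in S\setminus K$ with two properties:

(i) $b_0\in Y_{F'}(v)$ for some $F'$ with $F\subseteq F'\subseteq\Gamma$ and $|F'|\le2d$;

(ii) $b_0\in Y_{F+xb_0}(v)$ for all $x\in Z$.

[Case $Y_F(v)\not\subseteq X$] Take $b_0\in Y_F(v)\setminus X$. If $b_0$ were in $K$, it would be outside $T$ and equal or adjacent to $a$. Lemma 13 would then put $v$ in $C$, a contradiction. So $b_0\notin K$. Properties (i) and (ii) hold by monotonicity.

[Case $Y_F(v)\subseteq X$] Since $v\notin Y$, the node $v$ is private. It is connected to $a$ in $G^*-X$, so $Y^*(v)\not\subseteq X$. As $|Y_F(v)|<|Y|$, the inductive hypothesis applies to $v$ and gives a link $a'b_0$ of $\Gamma$ with $b_0\notin K$. Property (i) holds with $F'=F+a'b_0$. Property (ii) holds because $Z\subseteq K\setminus X\subseteq K\setminus Y_F(v)$.

By (i), $b_0\in Y^*(v)\setminus X$. So $b_0$ is connected to $v$, and hence to $a$, in $G^*-X$. Since $X$ is settled, $a$ and $b_0$ are connected in $\Gamma-X$.

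The set $T'=(T\cap S)\cup\{a,b_0\}$ is a derived set of $F'$, and is convex in $\Gamma$ by Lemma 12. By (P), $\Gamma$ has a path from $a$ to $b_0$ within $T'\setminus X$. Let $b$ follow $a$ on this path. Either $b=b_0$ or $b\in T\setminus X$, so $b\notin K$.

Finally, let $x\in Z$. In $J_{F+xb}$, consider the path $a,x,b$, or $a,b$ if $x=a$. Its nodes other than $b$ avoid $T$. If $b\in T$, apply Lemma 13 to the nodes $u$ and $b$ of $T$. Otherwise $b=b_0$, and by (ii) we may apply it to $u$ and $v$. Either way, $b\in Y_{F+xb}(u)$. □

Say that $J$ has *level $t$* if, for every private $u$, either $Y_\emptyset(u)=Y^*(u)$ or $|Y_\emptyset(u)|\ge t$. The initial graph has level 0.

**Proposition 15** *Suppose $J$ has level $t$ at the start of a phase. For every private $u$, there is a set $F_u\subseteq\Gamma$ of at most $d$ links such that $Y_{F_u}(u)=Y^*(u)$ or $|Y_{F_u}(u)|\ge t+d$. Consequently, the graph of $A$ has level $t+d$ after the phase.*

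Proof:

Build $F_u$ from the empty set. Repeatedly add a link of $\Gamma$ that strictly enlarges $Y_{F_u}(u)$, and stop when there is none or when $|F_u|=d$. Use the same set for all nodes in a component of $J-S$. For $u\in S$, put $F_u=\emptyset$. Write $Y(u)=Y_{F_u}(u)$. If $|F_u|=d$, then $Y_\emptyset(u)\ne Y^*(u)$, and so $|Y(u)|\ge t+d$.

For all $X\subseteq S$ with $|X|<t+d$, we prove by induction on $|X|$ that:

(1) if $u$ is private and $Y(u)\subseteq X$, then $Y(u)=Y^*(u)$;

(2) $X$ is settled.

For (1), note that $|Y(u)|<t+d$. The construction of $F_u$ therefore stopped with fewer than $d$ links, because no link enlarged $Y(u)$. If $Y(u)\ne Y^*(u)$, Lemma 14 with $K=Y(u)$ would supply such a link.

For (2), we color the nodes of $V\setminus X$.

- A node of $V_B\setminus X$ is colored by its component in $L-X$.
- A private node $u$ with $Y(u)\not\subseteq X$ receives the color of the nodes of $Y(u)\setminus X$. This is well defined, since $Y(u)$ is complete in $\Gamma$ by Lemma 12.
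- The remaining private nodes are *hidden*, and share one new color.

It suffices to show that every link of $G^*-X$ has ends of the same color.

If $u$ is hidden, then $Y^*(u)\subseteq X$ by (1). Each neighbor $v$ of $u$ in $G^*-X$ is then private with $Y^*(v)=Y^*(u)$, and is hidden too. So we need only consider links with no hidden end.

Generate $G^*$ by the closure process from $J\cup L$. The claim holds for links of $L$, which include $J[S]$. It holds for a link of $J$ between private nodes, since they have the same set $Y(u)$. It holds for a link of $J$ from a private $u$ to $z\in S\setminus X$, since $z\in Y(u)$.

Suppose a link $uv$, with $u,v\notin X$, is added because of a d-sepset $T$ and a path with interior outside $T$. If the path avoids $X$, the claim follows from the earlier links. Otherwise $X'=X\cap T$ is a proper subset of $X$, and so is settled. The path shows that $u$ and $v$ are connected in $G^*-X'$.

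If $T\in\mathcal B$, then $u$ and $v$ are connected in $L-X'$. By (P), they are connected in $L$ within $T\setminus X'=T\setminus X$. So they have the same color.

If $T\in\mathcal A$, choose $a\in Y(u)\setminus X$ and $a'\in Y(v)\setminus X$. These nodes have the colors of $u$ and $v$. They are connected in $G^*-X'$, and hence in $\Gamma-X'$. The set $T'=(T\cap S)\cup\{a,a'\}$ is a derived set of $F_u\cup F_v$, and so is convex in $\Gamma$. By (P), $a$ and $a'$ are connected in $\Gamma$ within $T'\setminus X'$, which avoids $X$. So their colors agree. This proves (2).

If $|Y(u)|<t+d$, statement (1) with $X=Y(u)$ gives $Y(u)=Y^*(u)$. The last assertion follows because the graph computed in step 4 contains every $J_{F_u}$ and is contained in $G^*$. □

**Theorem 16** *Consider any organization and a hyperlink whose d-sepset has at most $w$ nodes, where $w\ge2$. Let $\tau\ge1$ and $r\ge2$, and put $d=\lceil\tau/\lfloor r/2\rfloor\rceil$. There is a deterministic $r$-message protocol on that hyperlink, with at most $w^{4d+3}$ bits per message, that achieves width $\tau$ on every input having a solution of width at most $\tau$.*

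Proof:

Run LookaheadClosure. It sends $2\lceil\tau/d\rceil\le r$ messages. A message of $A$ has at most $w^{4d}$ entries, each of at most $\binom w2(1+w)\le w^3$ bits.

Consider the last phase. By Proposition 15 and Lemma 5(3), $Y_{F_u}(u)=Y^*(u)$ for every private $u$. Hence every $Y^*(u)$ is complete in $\Gamma$.

Let $J'$ be the final graph of $A$. We claim that $J'[S]=\Gamma$. Otherwise, consider the first link within $S$ added while closing $J+\Gamma$. It is due to some $T\in\mathcal A$ and a path with interior outside $T$. Each excursion of the path through private nodes has both ends in some $Y^*(u)$, and can be replaced by a link of $\Gamma$. Since $T\cap S$ is convex in $\Gamma$, the added link was already in $\Gamma$, a contradiction.

Now $J'$ and $L$ agree on $S$, and $S$ is convex in both. For a path in $J'\cup L$ with both ends in $V_A$, or both ends in $V_B$, each excursion into the other side can be replaced by a link of $\Gamma$. So all d-sepsets are convex in $J'\cup L$. By Lemma 12, $J'\cup L=G^*$.

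By Lemma 5(1), each induced subgraph of $G^*$ has a triangulation of width at most $\tau$, and hence a minimal one of width at most $\tau$. Side $B$ chooses such a minimal triangulation of $L$, and appends its restriction to $S$ to the last message. This message has at most $w^2$ bits. Side $A$ chooses one for $J'[C\cup adj(C)]$, for each component $C$ of $J'-S$.

The chosen graphs are glued along the complete sets $adj(C)$. Their union $H$ is therefore chordal and has width at most $\tau$. A chordal graph between $G^*$ and $H$ must agree with $H$ on each piece, so $H$ is a minimal triangulation of $G^*$. By Lemma 5(2), it is a solution, and each side knows its own part. □

## 9 Complexity analysis

Let $C(r,\tau,w)$ be the least number of bits with which an $r$-message protocol can always achieve width $\tau$ when that width is attainable. We take the worst case over all organizations with d-sepsets of at most $w$ nodes, and over their hyperlinks.

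**Corollary 17** *If $w\ge16\tau^2$ and $2\le r\le\tau/8$, then*
$$w^{\tau/(2r)-4}\le C(r,\tau,w)\le w^{12\tau/r+8}.$$
*In particular, $C(r,\tau,w)=w^{\Theta(\tau/r)}$ if also $r\le\tau/16$. The lower bound holds for disclosure as well, and it remains valid if width $w/8$ is required only with probability $1/2$.*

Proof:

Theorem 11 applies. Its base $q=\lfloor w/(2\tau)\rfloor$ is at least $8r$ and at least $\sqrt w$. Its exponent $\ell$ is at least $\tau/r-7$. The disclosure is thus at least $q^{\ell-1}\ge w^{\tau/(2r)-4}$.

In Theorem 16 we have $d\le3\tau/r+1$, and there are at most $r\le w$ messages. □

For $w\ge16\tau^2$, a budget of $w^c$ bits therefore requires at least $\tau/(2c+8)$ messages. Conversely, $2\tau$ messages of $w^7$ bits each suffice.

We now return to SafeCoTriangulate. One iteration uses a hyperlink twice for DepthFirstEliminate and once for DistributeDlink. We allow two more messages to collect and announce the result of the halting test. Each message takes at most $w^2$ bits.

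**Corollary 18** *Let $\tau\ge30$ and $w\ge21\tau^5$. There is a distribution on MSBNs, with d-sepsets of at most $w$ nodes and solutions of width at most $\tau$, with the following property. Whatever local rule chooses the elimination orders, with probability greater than $1/2$ SafeCoTriangulate does not return a solution of width at most $w/8$ within $\lfloor(\tau-5)/25\rfloor$ iterations.*

Proof:

Stop the algorithm after that many iterations. This gives an $r$-message protocol with $r=5\lfloor(\tau-5)/25\rfloor<\tau/5$ and disclosure at most $rw^2$.

For this $r$, the exponent in Theorem 11 is at least 3, and the base is at least $w/(4\tau)$. Success with probability at least $1/2$ would require disclosure at least $w^3/(512r\tau^3)$. This exceeds $rw^2$, because $w\ge21\tau^5>512r^2\tau^3$. □

This is a worst-case result. It is consistent with the observation in [13] that one iteration sufficed on the networks tested there.

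## 10 Conclusion

Repeated traversal cannot be removed from cooperative triangulation while keeping both the cliques and the disclosure small. The elimination orders needed for linkage trees can make each fill-in depend on private structure on alternate sides of a hyperlink. When width $\tau$ is attainable, $w\ge16\tau^2$ and $2\le r\le\tau/16$, the cost of finishing with $r$ messages on a hyperlink is $w^{\Theta(\tau/r)}$ bits.

The lower bound applies to every distributed method. The upper bound treats each side of one hyperlink as a single party and places no limit on local computation. We have not shown that it can be attained on all hyperlinks at once, and we have not determined the constant in the exponent.

## Appendix: Information-theoretical terminologies

Information is measured in bits; see [1] for the standard facts below. The total variation distance between two distributions is the largest difference between the probabilities they assign to an event. It also bounds the difference between their expectations of any function with values in $[0,1]$.

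Pinsker's inequality implies that the expected distance between the distribution of $X$ given $Z$ and the distribution of $X$ is at most $\sqrt{I(X;Z)/2}$.

The chain rule states that
$$I(X_1,\dots,X_n;Z)=\sum_iI(X_i;Z\mid X_1,\dots,X_{i-1}).$$
If the $X_i$ are independent, this sum is at least $\sum_iI(X_i;Z)$. Replacing $Z$ by a function of $Z$ does not increase mutual information.

Two independent variables remain independent after conditioning on the value of a function of one of them. Applying this repeatedly gives the conditional independence used in Lemma 10.
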